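# Least Witnesses and the Decidability of Firm Cut in Shallow Prolog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrews introduced "firm cut" as a restriction of the Prolog cut which keeps its first-solution behaviour and satisfies certain consistency conditions, the witness properties. It is asked here whether the restriction also makes the behaviour of programs decidable, on classes of programs whose logical meaning is decidable.

The question is answered for *shallow* programs. These may build terms freely, but examine them only through clauses $m(f(y_1,\dots,y_l)) \leftarrow G$ with distinct variables $y_i$. They include the monadic programs and the monadic shallow linear Horn programs. For shallow programs with firm cut and ground negation, it can be determined in exponential time whether depth-first search succeeds, fails, flounders or diverges on an equation-free goal, ground or not. The first answer can be computed in the same time, in shared form. The decision problem is EXPTIME-complete. With hard cut it is undecidable, even for monadic programs containing one cut.

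The proof rests on a refinement of the witness properties, in which a variable is replaced by the finite or infinite term that leads the search furthest to the left.

## 1 Introduction

A Prolog cut commits the computation to the first solution of the goals before it. When these goals contain unbound variables, the commitment can be inconsistent: a query may fail although one of its instances succeeds. Andrews (2003) proposed to allow the commitment only when the variables that those goals share with their caller are bound to ground terms, and called the result *firm cut*. He showed that the restricted language has two *witness properties*. A goal that succeeds has a ground instance that succeeds, and a goal that fails has only failing ground instances.

His case for firm cut is a semantic one. We ask whether there is also an algorithmic case. On arbitrary programs there cannot be, since the cut-free language is already Turing complete. But several well-known classes of programs have decidable least models. Does the behaviour of Prolog remain decidable on such a class when firm cut is added, and does it matter that the cut is firm?

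### 1.1 The Outcome Problem

The *outcome* of a goal is the first thing that a Prolog user sees: success, failure, floundering (a violation of the groundness restriction), or divergence. The *outcome problem* is to find the outcome, given the program and the goal.

Knowing the least model does not solve this problem. Consider the following program.

```
even(x)      ←  zero(x) ∨ step(x)
zero(0)      ←  true
step(suc(y)) ←  odd(y)
odd(suc(y))  ←  even(y)
```

The goal $even(x)\ \&\ odd(x)$ diverges, although all its ground instances fail. Now write $if[z](B,C)$ for "find the first solution $z$ of $B$, commit to it, and run $C$". The goal
$$if[z](odd(z)\vee even(z),\ zero(z))$$
fails, but it succeeds if the disjuncts are exchanged. In general, a decision procedure must locate the leftmost non-failing branch of an infinite search tree. That branch may create any number of variables, and may depend on the leftmost branches of other trees through recursively nested cuts.

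We prove three results about the shallow programs of Section 3.

1. With firm cut, the outcome and the first answer are computable in exponential time, and deciding the outcome is EXPTIME-complete (Theorem 3). Cut-free programs with finite search trees already attain the lower bound.
2. With firm cut, the outcomes of all ground instances of a goal are described by a tree automaton which can be built in exponential time (Theorem 4). This gives an exact test for floundering and divergence over all ground inputs.
3. With hard cut, the outcome problem is undecidable (Theorem 1).

The first is the main result. The third is elementary, and shows that the restriction to firm cut cannot simply be dropped.

### 1.2 This Paper

Section 2 reviews related work, and Section 3 defines shallow programs. Section 4 treats hard cut. Section 5 solves the outcome problem for a cut-free "core" language, and contains most of the technical work. Section 6 reduces firm cut to exponentially many problems about core programs. Section 7 gives conclusions. Some proofs are deferred to the Appendix.

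## 2 Background and Related Work

### 2.1 Cut and Termination

From Andrews (2003) we take the $if$ construct and two operational semantics. The *liberal* semantics describes ordinary Prolog with hard cut, and the *conservative* semantics describes firm cut. We restate both below.

We also follow Andrews in observing depth-first termination, that is, termination up to the first answer. The more commonly studied universal termination is a special case, since $G$ terminates universally exactly when $G\ \&\ false$ fails. One of his closing questions is whether non-floundering can be ensured automatically. Floundering is undecidable in general (Börger 1987). Corollary 1 gives an exact test for shallow programs.

### 2.2 Decidable Classes of Programs

Frühwirth et al. (1991) related programs with unary predicates to two-way alternating automata, and obtained regularity and complexity results for their least models. The monadic shallow linear Horn clauses (Weidenbach 1999) and the class $\mathcal H_1$ (Nielson et al. 2002; Goubault-Larrecq 2005) likewise have regular least models, and their decision problem is EXPTIME-complete. Teucke and Weidenbach (2017) extend decidability to non-Horn clauses.

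Monadic programs were studied by Matos (1997) and by Matsushita and Runciman (2001). Haykazyan (2015) proved that Clark's completion semantics is decidable for monadic programs with negation. Khachatryan (2014) transforms monadic programs so that they terminate on ground goals.

All of these results concern logical consequence, which is insensitive to the order of clauses. We know of no published procedure which decides the depth-first outcome of non-ground goals on these classes, even without cut.

### 2.3 Techniques

Several of our ingredients are familiar. Infinite terms are the usual way to describe infinite derivations (Lloyd 1987). Summarizing an argument by the calls it can answer is standard for tree automata, and resembles the intersection types of Kobayashi (2009). Lexicographically least derivations are related to the minimal words of context-free languages (Berstel and Boasson 1997).

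The new parts are a small family of least witnesses for logic variables, a procedure for comparing their possibly infinite computations, and the reduction of firm cut to that procedure.

## 3 Notation and Syntax of Shallow Programs

### 3.1 Syntax

Terms are built over a finite signature $\Sigma$ which contains a constant. *Shallow goals* are given by
$$G ::= true \mid false \mid p(t,\dots,t) \mid G\ \&\ G \mid G\vee G \mid \exists x\,G \mid \neg G \mid if[\vec z](G,G).$$
The construct $if[\vec z](B,C)$ binds $\vec z$ in $B$ and $C$. Goals contain no equations, but the terms in them are arbitrary.

A *shallow program* defines each predicate by one clause, of one of two kinds:

- a *plain* clause $q(x_1,\dots,x_l)\leftarrow G_q$;
- a *matcher* $m(f_m(y_1,\dots,y_l))\leftarrow G_m$, where $f_m\in\Sigma$.

The head variables are distinct and include the free variables of the body, which is a shallow goal. In Andrews' completed form, the matcher reads $m(x)\leftarrow\exists\vec y\,(x=f_m(\vec y)\ \&\ G_m)$. We write $n$ for the total size of the signature, program and goal, with arities in unary.

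### 3.2 Semantics

A computation works on a stack of goals from left to right. It tries the left side of a disjunction first, and backtracks on failure. A plain call is replaced by its body. A matcher call $m(t)$ behaves as follows.

- If $t=f_m(\vec t\,)$, it is replaced by $G_m[\vec y:=\vec t\,]$.
- If $t$ has another root symbol, it fails.
- If $t$ is a variable, then $t$ is first bound to $f_m$ applied to fresh variables.

Since variables are bound only in this way, no variable occurs twice in an answer.

In $\neg B$ and $if[\vec z](B,C)$ we call $B$ the *condition*. Its *inputs* are its free variables, other than $\vec z$.

In the liberal semantics, $B$ is run as a goal on its own. If it diverges or flounders, so does the whole computation. The goal $\neg B$ fails if $B$ succeeds, and continues if $B$ fails. The $if$ goal fails if $B$ fails. Otherwise the first answer of $B$ is applied and the computation continues with $C$; it never returns to $B$.

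The conservative semantics is the same, except that the whole computation flounders if it reaches a condition whose inputs are not all bound to ground terms.

The *result* of a goal is $fail$, $flounder$, or its first answer, restricted to its free variables and taken up to renaming. A goal *terminates* if it has a result, and *diverges* otherwise.

### 3.3 Programs in Clause Form

A *monadic* program has only unary predicates, and function symbols of arity at most one. A *monadic shallow linear* program has unary predicates, heads of the form $p(x)$ or $p(f(\vec y))$ with $\vec y$ distinct, and arbitrary terms in bodies. Both kinds become shallow in polynomial time. Each predicate becomes the disjunction of its clauses, and each non-variable head becomes a matcher or a chain of matchers.

Cuts can be translated too. Suppose that the clause $p(f(\vec y))\leftarrow F,!,G$ has local variables $\vec z$, and that the later clauses for $p$ have completed body $H$. Andrews' completion of these clauses is
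$$if[\vec y,\vec z](x=f(\vec y)\ \&\ F,\ G)\ \vee\ (\neg\exists\vec y\,\exists\vec z\,(x=f(\vec y)\ \&\ F)\ \&\ H).$$
In the conservative semantics this is equivalent to
$$(\neg\neg any(x)\ \&\ m(x))\vee(\neg m'(x)\ \&\ H),$$
where $any(x)\leftarrow true$, $\ m(f(\vec y))\leftarrow if[\vec z](F,G)$ and $m'(f(\vec y))\leftarrow\exists\vec z\,F$. Both formulas flounder unless $x$ is ground, and when $x$ is ground so are the $\vec y$. Deeper monadic heads are treated in the same way.

## 4 The Liberal Semantics

In this section we show that hard cut destroys decidability. The construction uses the folklore test for an unbound variable.

A *2-tag system* assigns a word $v_a$ to each non-halting letter $a$, and rewrites $abu$ to $uv_a$. It halts when the word has fewer than two letters or begins with a halting letter. Whether a given system halts on a given word is undecidable (Cocke and Minsky 1964).

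**Theorem 1 (Undecidability of Hard Cut).** *In the liberal semantics, it is undecidable whether a given goal succeeds with respect to a given monadic program containing one cut.*

*Proof.* Regard letters as unary function symbols, so that a word $u$ gives a term $u(x)$. Let $\bot$ be a constant. Take the following clauses, in this order, for all letters $b$, all non-halting letters $a$, and all words $v$ among the $v_a$.

```
nv(⊥)          ←  !, false
nv(x)
add_v(x)       ←  nv(x), skip_v(x)
add_v(v(y))
skip_v(b(x))   ←  add_v(x)
run(x)         ←  nv(x), first(x)
run(x)
first(a(x))    ←  nv(x), second_a(x)
second_a(b(x)) ←  add_{v_a}(x), run(x)
```

The call $nv(u(x))$ fails if $u$ is empty, and otherwise succeeds without binding $x$. By induction on $u$, the first answer of $add_v(u(x))$ therefore binds $x$ to $v(y)$ with $y$ fresh.

If $u$ is a halting word, $run(u(x))$ succeeds by its second clause. If $u$ rewrites to $u'$, the computation reaches $run(u'(y))$, and the outcome of that call, if it is success or divergence, is the outcome of the whole. Hence $run(u(x))$ succeeds if the system halts on $u$, and diverges otherwise. ∎

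The guard of this cut has at most one solution, so discarding solutions is not the source of the undecidability. The source is that $nv(x)$ fails while $nv(b(\bot))$ succeeds, in violation of the witness properties. In the conservative semantics the goal flounders.

## 5 Core Programs

We now solve the outcome problem for programs without cut or negation. The reduction in Section 6 produces programs of exponential size, so we must bound the running time in terms of more than size alone.

### 5.1 Definitions and Roadmap

*Core programs* have plain clauses and matchers whose bodies are *core goals*:
$$G ::= true \mid false \mid abort \mid q(\vec x) \mid m(x) \mid G\ \&\ G \mid G\vee G \mid \mathsf{let}\ z=f(\vec y)\ \mathsf{in}\ G \mid \mathsf{new}\ \vec z:\vec d\ \mathsf{in}\ G.$$
The $\mathsf{let}$ construct substitutes $f(\vec y)$ for $z$, and serves only to keep arguments flat. There are three real additions.

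- The goal $abort$ makes the whole computation flounder.
- The program includes an acyclic list of *patterns*. A pattern is either $\bullet$, or a name defined as $f(d_1,\dots,d_l)$, where $f\in\Sigma$ and the $d_j$ are patterns. The $\mathsf{new}$ construct substitutes for $z_j$ the term obtained by unfolding $d_j$, with a fresh variable at each leaf $\bullet$. Thus $\mathsf{new}\ z:\bullet$ is $\exists z$.
- There may be *rigid constants* outside $\Sigma$, introduced by $\mathsf{let}$. For each rigid constant $a$ and matcher $m$, the program supplies a closed core goal, which is the body of the call $m(a)$. Variables are never bound to rigid constants.

For uniformity, a call $m(f(\vec t\,))$ with $f\in\Sigma$ and $f\ne f_m$ is given the body $false$.

Let $N$ be the size of the core program and goal. Let $k\ge2$ bound the number of matchers, and let $r\ge1$ bound the arities and the number of variables in scope at any point.

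**Theorem 2 (Outcomes of Core Programs).** *The outcome of a closed core goal $\mathsf{new}\ \vec z:\vec\bullet\ \mathsf{in}\ H$ can be computed in time $(N\,2^{kr}k^k)^{O(1)}$. If it succeeds, the first answer for $\vec z$ can be computed in the same time, as patterns using $k^{O(k)}$ names.*

The proof has four steps.

1. The outcome is determined by the least *trace* of the goal (Section 5.2).
2. Least traces satisfy a finite system of equations, because each variable can be given one of a few least witnesses (Section 5.3).
3. Which least traces exist is a greatest fixed point (Section 5.4).
4. How they compare is found by an increasing iteration (Section 5.5).

### 5.2 Traces

We label the search tree of a core goal as follows. The two edges out of a disjunction are labelled $\mathsf L$ and $\mathsf R$, and the replacement of a call by its body is labelled $\tau$. A branch which empties the stack ends with $\checkmark$. One which reaches $abort$ ends with $\mathsf A$, and one which reaches $false$ *fails*. Other steps are unlabelled. An infinite branch has infinitely many labels.

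To analyse subgoals separately, we treat the free variables of a core goal as *parameters*, that is, as opaque constants. A call $m(x)$ on a parameter has two outgoing edges, labelled by *letters*.

- The letter $(m,1,x)$ supposes that the call returns, and the branch continues with the rest of the stack.
- The letter $(m,2,x)$ supposes that it does not return, and the branch ends.

A *trace* is the label sequence of a maximal branch which does not fail. It is *exiting* if it ends with $\checkmark$. Every trace has *level* 1, and the non-exiting traces also have level 2. Traces of the same goal are ordered lexicographically, with $\mathsf L<\mathsf R$ and $(m,1,x)<(m,2,x)$.

For a set $S$ of letters, let $\mathrm{Tr}(G,e,S)$ be the set of traces of $G$ of level $e$ whose letters lie in $S$. We always discard from $S$ the letters on variables not free in $G$. By König's lemma, a nonempty $\mathrm{Tr}(G,e,S)$ has a least element, which we denote by $\langle G,e,S\rangle$. If the set is empty, $\langle G,e,S\rangle$ is undefined.

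Again by König's lemma, a subtree containing no trace is finite. So a closed goal $G$ fails if $\langle G,1,\emptyset\rangle$ is undefined. Otherwise it succeeds, flounders or diverges according as this trace ends with $\checkmark$, ends with $\mathsf A$, or is infinite.

If $\alpha$ is exiting, $\alpha\beta$ denotes $\alpha$ with its $\checkmark$ replaced by $\beta$. If $\alpha$ is not exiting, $\alpha\beta=\alpha$. We use the same convention when we *substitute* traces for letters: the final $\checkmark$ of each replacement is dropped, and the word is cut off after the first non-exiting replacement.

Directly from the definitions,
$$\langle B\vee C,e,S\rangle=\begin{cases}\mathsf L\,\langle B,e,S\rangle&\text{if this is defined,}\\ \mathsf R\,\langle C,e,S\rangle&\text{otherwise;}\end{cases}\tag{1}$$
$$\langle B\ \&\ C,e,S\rangle=\begin{cases}\langle B,1,S\rangle\langle C,e,S\rangle&\text{if both are defined,}\\ \langle B,2,S\rangle&\text{otherwise.}\end{cases}\tag{2}$$
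Equation (2) holds because $B$ and $C$ share only parameters, which cannot be bound.

A *request* is a pair $(m,e)$ with $e\in\{1,2\}$. Given parameters $\vec z$ and sets $T_j$ of requests, we write $\vec T$ also for the set of letters $(m,e,z_j)$ with $(m,e)\in T_j$. A *tree* is a finite or infinite ground term over $\Sigma$. Trees may be used as arguments of goals.

**Lemma 1 (Substitution).** *Let each $t_j$ be a tree, or a term whose variables are parameters other than $\vec z$. Let $S$ contain no letters on $\vec z$.*

*(a) If $\alpha\in\mathrm{Tr}(G,e,S\cup\vec T)$, and each letter $(m,e',z_j)$ of $\alpha$ is replaced by a member of $\mathrm{Tr}(m(t_j),e',S)$, the result lies in $\mathrm{Tr}(G[\vec z:=\vec t\,],e,S)$.*

*(b) Let $T_j$ be the set of $(m,e')$ for which $\langle m(t_j),e',S\rangle$ is defined. Then, with each side defined if the other is,*
$$\langle G[\vec z:=\vec t\,],e,S\rangle=\langle G,e,S\cup\vec T\rangle\,\{(m,e',z_j)\mapsto\langle m(t_j),e',S\rangle\}.\tag{3}$$

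*Proof.* See the Appendix. ∎

Equation (3) gives the least trace of a $\mathsf{let}$ goal. With a leading $\tau$, it also gives that of a call $q(\vec x)$ or $m(f(\vec y))$, by taking $G$ to be the body and $\vec t$ the actual variables. It remains to deal with $\mathsf{new}$.

### 5.3 Least Witnesses

A tree *matches* a pattern if it is an instance of the unfolded pattern. The next lemma extends the witness properties to divergent branches.

**Lemma 2 (Instances).** *The traces of $\mathsf{new}\ \vec z:\vec d\ \mathsf{in}\ G$ are the traces of the goals $G[\vec z:=\vec s\,]$, where each $s_j$ is a tree matching $d_j$.*

*Proof.* Along a trace of the first goal, the bindings of $z_j$ increase to a limit. Fill the variables remaining in the limit with a constant, obtaining $s_j$. Every matcher call on the branch then finds the symbol it requires.

Conversely, follow a trace of $G[\vec z:=\vec s\,]$ in the first goal. The current binding of $z_j$ always has $s_j$ as an instance, so no call fails. ∎

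The *type* of a tree $s$ is the set of requests $(m,e)$ for which $\pi_s(m,e)=\langle m(s),e,\emptyset\rangle$ is defined. A *sort* is a pair $\sigma=(d,T)$ of a pattern and a set of requests. A tree *has sort* $\sigma$ if it matches $d$ and its type includes $T$. A sort is *viable* if some tree has it.

For example, in the program of Section 1.1 the sort $(\bullet,\{(step,1),(odd,1)\})$ is viable. The only tree having it is $suc(suc(\cdots))$, and this tree witnesses the divergence of $even(x)\ \&\ odd(x)$.

A *probe* for $\sigma$ is a sequence $w=(m_1,e_1),\dots,(m_l,e_l)$ of members of $T$, with $1\le l\le k+1$ and $e_i=1$ for $i<l$. For a tree $s$ of sort $\sigma$, put
$$\pi_s(w)=\pi_s(m_1,e_1)\cdots\pi_s(m_l,e_l).$$
All these words are traces of $\mathsf{new}\ z:\bullet\ \mathsf{in}\ m_1(z)\ \&\cdots\&\ m_l(z)$, so they can be compared.

**Lemma 3 (Probes).** *Let $\sigma$ be viable and let $w$ be a probe for it.*

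*(a) Among the words $\pi_s(w)$ with $s$ of sort $\sigma$ there is a least one, $W(\sigma,w)$. We say that a tree attaining it is* least for $w$.

*(b) A tree which is least for $w$ is least for each nonempty prefix of $w$.*

*(c) If the last request of $w$ repeats an earlier one, a tree which is least for the rest of $w$ is least for $w$.*

*Proof.* See the Appendix. ∎

Now let $\sigma_j=(d_j,T_j)$ be viable sorts, and suppose that $\alpha=\langle G,e,S\cup\vec T\rangle$ is defined. For trees $s_j$ of sort $\sigma_j$, let $\alpha\{\vec s\,\}$ be $\alpha$ with each letter $(m,e',z_j)$ replaced by $\pi_{s_j}(m,e')$.

Let $w_j$ list the requests which $\alpha$ makes of $z_j$, in order of first occurrence. It is empty or a probe, since a letter of level 2 ends the trace.

**Lemma 4 (Least Witnesses).** *Let each $s_j$ be least for $w_j$, or any tree of sort $\sigma_j$ if $w_j$ is empty. Then $\alpha\{\vec s\,\}\le\alpha\{\vec s\,'\}$ for all trees $s'_j$ of sort $\sigma_j$.*

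*Proof.* Suppose that the two words differ. Consider the first letter $(m,e',z_j)$ of $\alpha$ whose two replacements differ. This is the first occurrence of that letter. The earlier members of $w_j$ were replaced by equal exiting traces. By Lemma 3(b), $s_j$ is least for the prefix of $w_j$ ending at $(m,e')$. Hence $\pi_{s_j}(m,e')<\pi_{s'_j}(m,e')$. ∎

We write $V(G,e,S,\vec\sigma)$ for this least word $\alpha\{\vec s\,\}$. The point of the lemma is that a variable may be called any number of times, but its least witness depends only on a sort and a list of at most $k+1$ requests.

We next express $W$ in terms of $V$. Say that $\sigma=(d,T)$, with $T\ne\emptyset$, *fits* $f$ if $f_m=f$ for every matcher $m$ in $T$, and $d$ is either $f(\vec d\,)$ or $\bullet$. In the latter case put $d_j=\bullet$ for all $j$. Fix distinct variables $\vec y$ for the arguments of $f$.

A *support* of $\sigma$ is a tuple of viable sorts $\sigma_j=(d_j,T_j)$ such that $\langle m(f(\vec y)),e,\vec T\rangle$ is defined for every $(m,e)\in T$. Lemma 1 gives two facts.

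- If $\vec\sigma$ is a support and each $s_j$ has sort $\sigma_j$, then $f(\vec s\,)$ has sort $\sigma$.
- If a tree has sort $\sigma$, then $\sigma$ fits its root, and the types of its children give a support.

For a probe $w$, let $H_w$ be the goal $m_1(f(\vec y))\ \&\cdots\&\ m_l(f(\vec y))$.

**Lemma 5 (Equations for Variables).** *The following equations hold:*
$$\langle\mathsf{new}\ \vec z:\vec d\ \mathsf{in}\ G,\ e,S\rangle=\min_{\vec\sigma}V(G,e,S,\vec\sigma),\tag{4}$$
$$W(\sigma,w)=\min_{\vec\sigma}V(H_w,e_l,\emptyset,\vec\sigma).\tag{5}$$
*In (4), $\vec\sigma$ ranges over the viable sorts $(d_j,T_j)$ for which $\langle G,e,S\cup\vec T\rangle$ is defined, and the left side is undefined if there are none. In (5), $\vec\sigma$ ranges over the supports of $\sigma$.*

*Proof.* Consider (4). By Lemmas 1(a) and 2, each candidate on the right is a trace of the $\mathsf{new}$ goal, of level $e$ and with letters in $S$. Conversely, any such trace $\beta$ is a trace of some $G[\vec z:=\vec s\,']$. Let $T_j$ be the type of $s'_j$. By (3) and Lemma 4,
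$$\beta\ \ge\ \langle G,e,S\cup\vec T\rangle\{\vec s\,'\}\ \ge\ V(G,e,S,\vec\sigma).$$

Consider (5). For a support, (2) shows that $\langle H_w,e_l,\vec T\rangle$ is the concatenation of the traces $\langle m_i(f(\vec y)),e_i,\vec T\rangle$. So the candidate is a concatenation of traces of the calls $m_i(s)$, of levels $e_i$, for one tree $s=f(\vec s\,)$ of sort $\sigma$. It is therefore at least $\pi_s(w)$, and so at least $W(\sigma,w)$.

Conversely, let $f(\vec s\,')$ be least for $w$, and take the support given by the types of the $s'_j$. By (3), $\langle H_w,e_l,\vec T\rangle\{\vec s\,'\}=W(\sigma,w)$. By Lemma 4, this candidate is at most $W(\sigma,w)$. ∎

Only finitely many goals occur in the equations. They are the subgoals of the program and query, the calls $m(x)$ and $m(f(\vec y))$ needed in (3), and the goals $H_w$ with their subgoals.

We call the defined words $\langle G,e,S\rangle$ for these goals, the words $W(\sigma,w)$, and the candidates in (4) and (5), the *values*. The algorithm handles only their indices, never the words themselves. There are at most $4^{kr}$ sets of letters for each goal, $4^k$ sorts for each pattern, and $k^{O(k)}$ probes. So there are $(N2^{kr}k^k)^{O(1)}$ values.

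### 5.4 Existence of Traces

Let $\mathrm{Def}(G,e,S)$ say that $\langle G,e,S\rangle$ is defined, and let $\mathrm{Via}(d,T)$ say that $(d,T)$ is viable. By the preceding results, these statements satisfy the following monotone Boolean equations.

- $\mathrm{Def}$ holds of $true$ iff $e=1$. It always holds of $abort$, and never of $false$. It holds of $m(x)$ iff $(m,e',x)\in S$ for some $e'\ge e$.
- $\mathrm{Def}(B\vee C,e,S)$ iff $\mathrm{Def}(B,e,S)$ or $\mathrm{Def}(C,e,S)$.
- $\mathrm{Def}(B\ \&\ C,e,S)$ iff $\mathrm{Def}(B,2,S)$, or both $\mathrm{Def}(B,1,S)$ and $\mathrm{Def}(C,e,S)$.
- For a $\mathsf{let}$ goal or a call, with $G$ and $\vec t$ as in (3), $\mathrm{Def}$ holds iff there is $\vec T$ with $\mathrm{Def}(G,e,S\cup\vec T)$ and with $\mathrm{Def}(m(t_j),e',S)$ for all $j$ and all $(m,e')\in T_j$.
- For $\mathsf{new}\ \vec z:\vec d\ \mathsf{in}\ G$, $\mathrm{Def}$ holds iff there is $\vec T$ with $\mathrm{Def}(G,e,S\cup\vec T)$ and with $\mathrm{Via}(d_j,T_j)$ for all $j$.
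- $\mathrm{Via}(d,T)$ iff $T=\emptyset$, or $(d,T)$ fits some $f$ and has a support, the latter being expressed through $\mathrm{Via}$ and $\mathrm{Def}$.

**Lemma 6 (Existence).** *The true values of $\mathrm{Def}$ and $\mathrm{Via}$ form the greatest solution of these equations.*

*Proof.* See the Appendix. ∎

The greatest solution can be computed in time polynomial in the size of the system. Afterwards we know which case of (1) and (2) applies, which sets $\vec T$ occur in (3), and which candidates occur in (4) and (5).

### 5.5 Comparison of Traces

We still do not know which candidates are least, nor which values are finite. Two candidates may be equal and infinite, so we cannot simply run them until they differ. Instead we accumulate bounded summaries of all the comparisons at once.

#### 5.5.1 Reports

Let $\alpha$ and $\beta$ be traces of the same goal, and read them in parallel. Their *report* $R(\alpha,\beta)$ is the list of the following entries, in the order met.

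- When $\alpha$ has the letter $(m,e,x)$ and $\beta$ has $(m,e',x)$, we record $(m,x,e,e')$, unless it has been recorded already. If $e$ or $e'$ is 2, the reading stops.
- When one trace has $\mathsf L$ and the other $\mathsf R$, we record the *verdict* $<$ or $>$ and stop. When both have $\checkmark$, or both have $\mathsf A$, we record that symbol as the verdict and stop.

A report has at most $kr+1$ entries, even if the reading never stops. We have $\alpha<\beta$ exactly when the report ends with $<$ or with an entry $(m,x,1,2)$.

Let $R_i(\alpha,\beta)$ be the part of the report which comes from the first $i$ positions. It equals the whole report for large $i$.

Two values are *alike* if they are both of the form $\langle G,\cdot,\cdot\rangle$ for the same $G$, both of the form $V(G,\dots)$ for the same $G$ and bound variables, or both of the form $W(\cdot,\cdot)$ for probes with the same sequence of matchers. Values which are alike are traces of a common goal.

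#### 5.5.2 The Rules

For each pair of values which are alike we keep a list $K(\alpha,\beta)$, initially empty. Each rule below proposes a list, from which repeated entries are deleted. The proposal replaces $K(\alpha,\beta)$ if it is longer. We apply the rules until nothing changes.

**Base.** For $true$, $abort$ and $m(x)$, propose the report itself.

**Disjunction.** If the two values take different sides in (1), propose the corresponding verdict. Otherwise propose $K$ of the two values for that side.

**Conjunction.** Take $K$ of the two values for $B$ in (2). If it ends with $\checkmark$, both values are of the first form; replace the $\checkmark$ by $K$ of the two values for $C$.

**Substitution.** For a $\mathsf{let}$ goal or a call, let $\alpha_0,\beta_0$ be the two values for $G$ in (3). Scan $K(\alpha_0,\beta_0)$, copying verdicts and entries on unsubstituted parameters. At an entry $(m,z_j,e,e')$, output $K$ of the two replacements for these letters. If that list ends with $\checkmark$, omit the $\checkmark$ and go on; otherwise stop.

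**Witness.** For $V(G,\dots,\vec\sigma)$ and $V(G,\dots,\vec\sigma')$, scan the list for the two underlying values for $G$ in the same way. At an entry on $z_j$, form probes $w$ and $w'$ from the entries on $z_j$ so far, including this one. Use the first level of each entry for $w$, and the second for $w'$. Look up $K(W(\sigma_j,w),W(\sigma'_j,w'))$, which is empty or a single verdict. If it is $\checkmark$, go on; otherwise output it and stop.

**Minimum.** Call a candidate for a value in (4) or (5) *dead* if $K$ shows that another candidate for that value is smaller, and *live* otherwise. For two such values, propose the longest common prefix of all the lists $K(p,p')$, where $p$ is a live candidate for the first and $p'$ a live candidate for the second.

#### 5.5.3 Properties

**Lemma 7 (Soundness of the Rules).** *At all times, $K(\alpha,\beta)$ is a prefix of $R(\alpha,\beta)$.*

*Proof.* The first three rules follow from the definitions and from (1) and (2).

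For Substitution, the parallel reading passes beyond a pair of replacements exactly when their own report ends with $\checkmark$. A later occurrence of the same pair of letters then contributes nothing new. So it is correct to scan first occurrences only.

For Witness, let $s_j$ and $s'_j$ be the least witnesses defining the two values. The probe $w$ is a prefix of the list $w_j$ of Lemma 4, possibly followed by one repeated request. By Lemma 3(b) and (c), $W(\sigma_j,w)=\pi_{s_j}(w)$, and likewise $W(\sigma'_j,w')=\pi_{s'_j}(w')$. The earlier lookups for $z_j$ all returned $\checkmark$, so these two words have equal exiting factors before the last. Their verdict is thus the verdict on the last factors, which are the replacements for the current letters. The argument for Substitution now applies.

For Minimum, a least candidate never dies. Hence one of the lists $K(p,p')$ is a prefix of the required report, and so is their common prefix. ∎

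**Lemma 8 (Completeness of the Rules).** *When no rule changes anything, $K(\alpha,\beta)=R(\alpha,\beta)$ for all pairs.*

*Proof.* Say that a pair is *known to $i$* if its list extends $R_i$. We first make three observations.

(i) Each letter is replaced by a nonempty word. So in the Substitution and Witness rules, whatever is read at position $i$ comes from a position at most $i$ of the underlying pair.

(ii) Every replacement needed to reach position $i$ is read only up to its own position $i$, counting its final $\checkmark$. The same holds for the words $W$ looked up in Witness, because their factors occur disjointly in the values being compared. If those values begin with a $\tau$ outside all replacements, position $i-1$ suffices.

(iii) In Minimum, suppose that all pairs of candidates are known to $i$. Then every candidate which differs from the least one in its first $i$ positions is dead. So every live pair has the same $R_i$ as the two minima, and the minima are known to $i$.

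We now show by induction on $i$ that all pairs are known to $i$. The case $i=0$ is trivial, and base pairs are known completely. For $i>0$ we proceed in three stages.

First, the value of a call $q(\vec x)$ or $m(f(\vec y))$ is $\tau$ followed by a value of its body with letters renamed. Pairs for the body are known to $i-1$, so pairs for the call are known to $i$. By Conjunction, so are pairs for the goals $H_w$.

Second, the candidates in (5) begin with a $\tau$ outside all replacements. By (i) and (ii), they need pairs for $H_w$ known to $i$, and pairs of $W$ values known to $i-1$. So they are known to $i$. By (iii), all pairs of $W$ values are known to $i$.

Third, we treat the remaining goals by structural induction. Disjunction and conjunction use only subgoals. A $\mathsf{let}$ goal uses a subgoal and calls from the first stage. A $\mathsf{new}$ goal uses a subgoal, $W$ values from the second stage, and (iii). ∎

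### 5.6 Proof of Theorem 2

Compute $\mathrm{Def}$ and $\mathrm{Via}$, and then all the reports. Each list grows at most $kr+1$ times, and each rule takes time polynomial in $N$ and the number of values. This gives the time bound.

Let $G$ be the given goal. If $\alpha=\langle G,1,\emptyset\rangle$ is undefined, $G$ fails. Otherwise $R(\alpha,\alpha)$ is $\checkmark$, $\mathsf A$ or empty, and $G$ succeeds, flounders or diverges accordingly.

Suppose that $G$ succeeds. Choose a live candidate for $\alpha$ in (4); it equals $\alpha$. The report of its underlying value against itself gives the lists $w_j$. The variable $z_j$, and the variables in its binding, are bound only during calls on $z_j$. A repeated call follows the same trace as the first, and adds no binding.

So $z_j$ remains unbound if $w_j$ is empty. Otherwise it receives the binding produced by the exiting trace $W(\sigma_j,w_j)$. Applying the same argument to a live candidate in (5) expresses that binding as $f(b_1,\dots,b_l)$. Each $b_i$ is a variable, or the binding produced by a strictly shorter exiting $W$ value.

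The recursion is therefore well founded. It needs one pattern name for each pair $((\bullet,T),w)$, and there are $k^{O(k)}$ such pairs. ∎

## 6 The Conservative Semantics

We now return to a shallow program $P$ and goal $G$. The inputs of a firm cut are ground, and we will see that a ground term has only finitely many possible behaviours. This lets us replace each cut by a table lookup. The tables are filled in gradually, using Theorem 2.

### 6.1 Behaviours and Classes

Let $loop\leftarrow loop$ be a new plain clause. The six *behaviours* are the goals
$$false,\quad abort,\quad loop,\quad true,\quad true\vee abort,\quad true\vee loop.$$
A closed call $A$ has the first, second or third behaviour if it fails, flounders or diverges. If $A$ succeeds, it has the fourth, fifth or sixth according as $A\ \&\ false$ fails, flounders or diverges.

Let $\sqsubseteq$ be the least partial order in which $loop$ is below every behaviour, and $true\vee loop$ is below $true$ and $true\vee abort$. If every result of $A$ or $A\ \&\ false$ is also the result of $A'$ or $A'\ \&\ false$ respectively, then the behaviour of $A$ is below that of $A'$.

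A *class* is a function from the matchers of $P$ to behaviours, and classes are ordered pointwise. For a ground term $t$, the class $\mathrm{beh}(t)$ maps $m$ to the behaviour of $m(t)$.

For each class $\kappa$ we add a rigid constant $a_\kappa$, and let the call $m(a_\kappa)$ have body $\kappa(m)$. Thus $\mathrm{beh}(a_\kappa)=\kappa$. Rigid constants count as ground terms.

### 6.2 Tables

The *tests* are the following goals, for all tuples $\vec\kappa$ of classes:

- $B[\vec y:=a_{\vec\kappa}]$, for each condition $B$ in $P$ or $G$, with inputs $\vec y$;
- $m(f(a_{\vec\kappa}))$ and $m(f(a_{\vec\kappa}))\ \&\ false$, for each matcher $m$ and each $f\in\Sigma$.

There are $2^{n^{O(1)}}$ tests. A *table* $\mathcal T$ assigns results to some of them, with answers written as patterns. It is *correct* if each entry is the result of that test in the conservative semantics.

If missing entries are read as divergence, the tests of the second kind assign a behaviour $\delta_f(\vec\kappa)(m)$ to each call $m(f(a_{\vec\kappa}))$. Define the class $\mathrm{cl}(t)$ of a ground term by
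$$\mathrm{cl}(a_\kappa)=\kappa,\qquad \mathrm{cl}(f(t_1,\dots,t_l))=\delta_f(\mathrm{cl}(t_1),\dots,\mathrm{cl}(t_l)).$$

The *$\mathcal T$-semantics* differs from the conservative semantics in one respect. A condition $B$ with ground inputs $\vec t$ is not run. The entry for $B[\vec y:=a_{\mathrm{cl}(\vec t)}]$ is used as its result, and the computation diverges if there is no entry.

We write $\mathrm{beh}_{\mathcal T}$ for behaviours in this semantics. Throughout, we consider only goals whose conditions are instances of those in $P$ and $G$.

**Lemma 9 (Replacement).** *Let $u,u'$ be ground terms with $\mathrm{beh}(u)\sqsubseteq\mathrm{beh}(u')$. If $H[x:=u]$ terminates in the conservative semantics, then $H[x:=u']$ terminates with the same result. The same holds in the $\mathcal T$-semantics if $\mathrm{beh}_{\mathcal T}(u)\sqsubseteq\mathrm{beh}_{\mathcal T}(u')$ and $\mathrm{cl}(u)=\mathrm{cl}(u')$.*

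*Proof.* See the Appendix. ∎

**Lemma 10 (Soundness of Tables).** *Let $\mathcal T$ be correct. Then $\mathrm{cl}(t)\sqsubseteq\mathrm{beh}(t)$ for all ground $t$. A goal which terminates in the $\mathcal T$-semantics has the same result in the conservative semantics.*

*Proof.* We use induction on $t$, the case of a rigid constant being trivial. Let $t=f(\vec t\,)$ and $\vec\kappa=\mathrm{cl}(\vec t\,)$. Then
$$\mathrm{cl}(t)=\delta_f(\vec\kappa)\sqsubseteq\mathrm{beh}(f(a_{\vec\kappa}))\sqsubseteq\mathrm{beh}(t).$$
The first inequality is correctness. The second follows from the induction hypothesis and Lemma 9, applied to one argument at a time.

By Lemma 9 again, an entry for $B[\vec y:=a_{\mathrm{cl}(\vec t)}]$ is the conservative result of $B[\vec y:=\vec t\,]$. So every lookup in a terminating computation gives the true result. ∎

Call $\mathcal T$ *closed* if every test which terminates in the $\mathcal T$-semantics has an entry.

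**Lemma 11 (Completeness of Tables).** *Let $\mathcal T$ be correct and closed. Then the two semantics give every goal the same outcome and result, and $\mathrm{cl}(t)=\mathrm{beh}(t)$ for all ground $t$.*

*Proof.* By Lemma 10 and closure, if a test terminates in the $\mathcal T$-semantics, its result there is its entry.

We first show by induction that $\mathrm{beh}_{\mathcal T}(t)\sqsubseteq\mathrm{cl}(t)$. With notation as in the previous proof,
$$\mathrm{beh}_{\mathcal T}(t)\sqsubseteq\mathrm{beh}_{\mathcal T}(f(a_{\vec\kappa}))\sqsubseteq\delta_f(\vec\kappa)=\mathrm{cl}(t).$$
The first inequality follows from the induction hypothesis and Lemma 9, since $t_j$ and $a_{\kappa_j}$ have the same $\mathrm{cl}$. The second follows from closure.

Next we show that each terminating conservative computation is reproduced in the $\mathcal T$-semantics. We use induction on its length, counting the steps spent in conditions. The only step to consider is a condition $B[\vec y:=\vec t\,]$ with ground inputs.

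This condition has some result $\rho$, by a shorter computation. By the induction hypothesis it has result $\rho$ in the $\mathcal T$-semantics. By the inequality just proved and Lemma 9, so does the test $B[\vec y:=a_{\mathrm{cl}(\vec t)}]$. That test therefore has the entry $\rho$, and the two computations continue in the same way.

Together with Lemma 10, this shows that the two semantics agree. Hence $\mathrm{beh}_{\mathcal T}=\mathrm{beh}$, and the two inequalities give $\mathrm{cl}=\mathrm{beh}$. ∎

### 6.3 Translation into Core Programs

The $\mathcal T$-semantics can be implemented without cut. It is important that this takes only polynomially many matchers, although there are exponentially many classes.

**Lemma 12 (Translation).** *For each table $\mathcal T$, the $\mathcal T$-semantics is implemented, with the same outcomes and results, by a core program in which $k$ and $r$ are $n^{O(1)}$. This program can be built in time polynomial in $2^{n^{O(1)}}$ and the size of $\mathcal T$.*

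*Proof.* Flatten arguments with $\mathsf{let}$, and replace $\exists$ by $\mathsf{new}$. Add a new constant $\bot$ to the core signature, and add the following clauses, where $f$ ranges over the original signature $\Sigma$:
$$bot(\bot)\leftarrow true,\qquad ground(x)\leftarrow(bot(x)\ \&\ abort)\vee\textstyle\bigvee_f g_f(x),$$
$$g_f(f(\vec y))\leftarrow ground(y_1)\ \&\cdots\&\ ground(y_l).$$

For each matcher $m$ of $P$, each behaviour $b$ and each $f$, add the matcher
$$is_{m,b,f}(f(\vec y))\leftarrow\bigvee_{\vec\kappa\,:\,\delta_f(\vec\kappa)(m)=b}\big(class_{\kappa_1}(y_1)\ \&\cdots\&\ class_{\kappa_l}(y_l)\big).$$
Here $class_\kappa(y)$ abbreviates the conjunction, over the matchers $m$ of $P$, of $\bigvee_f is_{m,\kappa(m),f}(y)$.

Fix one symbol $f_0\in\Sigma$. On a rigid constant $a_\kappa$, give the matchers $g_{f_0}$ and $is_{m,\kappa(m),f_0}$ the body $true$, and all other new matchers the body $false$.

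By induction on a term $t$ not containing $\bot$, the call $ground(t)$ flounders if $t$ contains a variable. If $t$ is ground, it succeeds exactly once, as does $class_{\mathrm{cl}(t)}(t)$, while $class_\kappa(t)$ fails for every other $\kappa$. On ground terms these goals have finite search trees, do not abort, and bind nothing. A variable is bound to $\bot$ only immediately before an abort.

Now consider $if[\vec z](B,C)$ with inputs $\vec y$. Move $C$ into a new plain clause, to avoid copying it. Replace the $if$ goal by
$$ground(y_1)\ \&\cdots\&\ ground(y_l)\ \&\ \bigvee_{\vec\kappa}\big(class_{\kappa_1}(y_1)\ \&\cdots\&\ class_{\kappa_l}(y_l)\ \&\ E_{\vec\kappa}\big).$$
Replace $\neg B$ in the same way. The goal $E_{\vec\kappa}$ depends on the entry for $B[\vec y:=a_{\vec\kappa}]$:

| Entry | For $if[\vec z](B,C)$ | For $\neg B$ |
|---|---|---|
| missing | $loop$ | $loop$ |
| $flounder$ | $abort$ | $abort$ |
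| $fail$ | $false$ | $true$ |
| answer $\vec d$ | $\mathsf{new}\ \vec z:\vec d\ \mathsf{in}\ C$ | $false$ |

Each replacement performs exactly the lookup of the $\mathcal T$-semantics. Its remaining alternatives fail finitely on backtracking. The program has $O(n^2)$ matchers and $O(n)$ variables in scope at any point. Each disjunction has at most $2^{n^{O(1)}}$ members. ∎

### 6.4 Results

**Theorem 3 (Decidability of Firm Cut).** *Given a shallow program and a shallow goal, of total size $n$, the outcome in the conservative semantics can be computed in time $2^{n^{O(1)}}$. If the goal succeeds, its first answer can be computed in the same time, as a list of patterns. For each of the four outcomes, deciding whether it occurs is EXPTIME-complete.*

*Proof.* Start with the empty table. In each round, build the core program of Lemma 12, and apply Theorem 2 to every test which has no entry. Enter the results of those that terminate. By Lemma 10 the table remains correct. Stop when a round adds nothing; the table is then closed.

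There are at most $2^{n^{O(1)}}$ rounds, since there are only that many tests. By Theorem 2, an entry adds $k^{O(k)}$ pattern names. This bound is independent of the current size of the table, so every table and every core program has size $2^{n^{O(1)}}$. Each round therefore takes time $2^{n^{O(1)}}$.

Finally, apply Theorem 2 to the translation of the goal, with its free variables bound by $\mathsf{new}$. By Lemma 11, this gives its conservative outcome and result.

Hardness is proved in the Appendix. ∎

**Theorem 4 (Regularity of Outcomes).** *Given a shallow program, a shallow goal $G$, and a list $\vec x$ of free variables of $G$, one can build the following in time $2^{n^{O(1)}}$:*

- *a deterministic bottom-up tree automaton over $\Sigma$;*
- *a table giving the conservative outcome and result of $G[\vec x:=\vec t\,]$, for all ground $\vec t$, as a function of the states reached on $\vec t$.*

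*Proof.* Take the final table from the proof of Theorem 3. The states are the classes, and the transitions are the functions $\delta_f$. By Lemma 11, $t$ and $a_{\mathrm{cl}(t)}$ have equal behaviours. By Lemma 9, used in both directions, $G[\vec x:=\vec t\,]$ has the outcome and result of $G[\vec x:=a_{\mathrm{cl}(\vec t)}]$. Compute these for every tuple of classes by Lemma 12 and Theorem 2. ∎

**Corollary 1 (Exact Mode Checking).** *For shallow programs and goals, it is decidable in exponential time whether $G[\vec x:=\vec t\,]$ flounders in the conservative semantics for some ground terms $\vec t$ over $\Sigma$, the other variables being left free. The same holds for divergence, failure and success.*

*Proof.* Compute the reachable states of the automaton and inspect the table. ∎

### 6.5 Discussion

The program of Section 4 gets its power from calling $add_v$ repeatedly on the same open list, and extending the list each time. Lemma 4 shows why firm cut cannot do this. Along the least trace, a repeated request to the same term retraces the first one. A short list of requests therefore accounts for everything that happens to a variable.

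The groundness restriction is what carries this fact over from core programs to programs with cut. The behaviour of a ground input cannot change later in the computation, so a cut can be replaced by a lookup that holds for the rest of the branch.

## 7 Conclusions

The main contributions of this paper are as follows.

- For shallow programs with firm cut and ground negation, we have shown that the outcome of depth-first search is decidable and EXPTIME-complete, and that first answers are computable in exponential time.
- We have shown that, for these programs, success, failure, floundering and divergence are effectively regular properties of ground inputs.
- We have refined the witness properties to least witnesses, which account for divergence and for the order of solutions.

Together with Theorem 1, these results place firm cut and hard cut on opposite sides of the boundary of decidability for shallow programs. The first-solution behaviour, which firm cut was designed to retain, does not raise the complexity class.

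Two questions remain open.

- Our proof uses the groundness restriction, and not merely the two witness properties. Andrews suggests a more permissive cut, which allows non-ground inputs provided that the condition does not bind them. Is the outcome problem for shallow programs still decidable with that cut?
- Our hardness proof uses predicates of unbounded arity, and for monadic programs we claim only the upper bound. What is the exact complexity for natural subclasses, such as monadic programs with one unary function symbol?

## Appendix: Proofs of Results

### A.1 Least Traces

**Proof of Lemma 1.** The term $t_j$ contains no variable that can be bound. So a call $m(t_j)$ neither reads nor changes the bindings of the surrounding computation. A branch of $G[\vec z:=\vec t\,]$ is therefore a branch of $G$ in which each call on a parameter $z_j$ has been expanded, independently, into a branch of the corresponding call on $t_j$.

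This gives (a). If some replacement is non-exiting, the word ends with that replacement and is non-exiting, so it has both levels.

For (b), let $\beta\in\mathrm{Tr}(G[\vec z:=\vec t\,],e,S)$. Collapse each expanded call in $\beta$ to a letter, of level 1 if the call returns and of level 2 if it does not. This gives some $\alpha'\in\mathrm{Tr}(G,e,S\cup\vec T)$. Hence $\alpha=\langle G,e,S\cup\vec T\rangle$ is defined and $\alpha\le\alpha'$. Let $\alpha^*$ be the right side of (3). By (a), it suffices to show that $\alpha^*\le\beta$.

Follow the common prefix of $\alpha$ and $\alpha'$. At each letter on $\vec z$, the word $\alpha^*$ uses the least trace of the required level, and $\beta$ uses some trace of that level. If these ever differ, then $\alpha^*<\beta$. If they never differ and $\alpha=\alpha'$, then $\alpha^*=\beta$.

Otherwise we reach the first difference between $\alpha$ and $\alpha'$. If it is not at a call on $\vec z$, it shows that $\alpha^*<\beta$. If it is, then $\alpha$ has $(m,1,z_j)$ and $\alpha'$ has $(m,2,z_j)$. Now $\alpha^*$ continues with $\langle m(t_j),1,S\rangle$, and $\beta$ ends with some $\gamma\in\mathrm{Tr}(m(t_j),2,S)$. The former is at most $\gamma$. If it equals $\gamma$, it is non-exiting and $\alpha^*=\beta$. ∎

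**Proof of Lemma 3.** (a) Give trees and traces their usual topologies, in which two objects are close if they agree to a large depth. Trees over $\Sigma$ form a compact space.

The first $i$ labels of a branch of $m(s)$ depend only on the top $i$ levels of $s$. So, for each request $(m,e)$, the set of pairs $(s,\gamma)$ with $\gamma\in\mathrm{Tr}(m(s),e,\emptyset)$ is compact. It follows that the trees of sort $\sigma$ form a compact set. So do the tuples $(s,\gamma_1,\dots,\gamma_l)$ with $s$ of sort $\sigma$ and $\gamma_i\in\mathrm{Tr}(m_i(s),e_i,\emptyset)$.

Concatenation is continuous. The words $\gamma_1\cdots\gamma_l$ thus form a nonempty compact set of traces of one goal, and this set has a least element. For fixed $s$, the least such word is $\pi_s(w)$.

(b) If $\pi_{s'}(w')<\pi_s(w')$ for a prefix $w'$ of $w$, the same first difference shows that $\pi_{s'}(w)<\pi_s(w)$.

(c) Let $s$ be least for $w'$, which is $w$ without its last request. If $\pi_s(w')<\pi_{s'}(w')$, then $\pi_s(w)<\pi_{s'}(w)$. If the two words are equal and non-exiting, the last request changes neither. If they are equal and exiting, their factors are equal, and both are extended by a copy of the same factor. ∎

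**Proof of Lemma 6.** The true values form a solution. We show that whatever any solution $X$ asserts is true.

An *$i$-approximation* for $(G,e,S)$ is either a member of $\mathrm{Tr}(G,e,S)$, or the label sequence of an unfinished branch of $G$ which has at least $i$ labels and only letters in $S$.

As in Lemma 1(a), substituting $i$-approximations for the letters of an $i$-approximation gives an $i$-approximation. Here we cut off after the first replacement which is not an exiting trace. The same holds for concatenation.

We prove two claims by induction on $i$.

1. If $X$ asserts $\mathrm{Def}(G,e,S)$, then $(G,e,S)$ has an $i$-approximation.
2. If $X$ asserts $\mathrm{Via}(d,T)$, there is a tree $s$ matching $d$ such that $(m(s),e,\emptyset)$ has an $i$-approximation for every $(m,e)\in T$.

Both are trivial for $i=0$. Let $i>0$. Claim 1 is immediate for $true$, $false$, $abort$ and $m(x)$. For a call $q(\vec x)$ or $m(f(\vec y))$, take an $(i-1)$-approximation for the body, rename its letters, and prefix $\tau$.

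Claim 2 is trivial if $T=\emptyset$. Otherwise, take the support asserted by $X$, and the trees $s_j$ given by Claim 2 for $i-1$. For each $(m,e)\in T$, substitute their $(i-1)$-approximations into an $(i-1)$-approximation for the body of $m$, and prefix $\tau$. This proves the claim with $s=f(\vec s\,)$.

Claim 1 for the remaining goals now follows by structural induction. We use concatenation for $\&$ and substitution for $\mathsf{let}$. For $\mathsf{new}$ we use Claim 2, substitution, and the second half of the proof of Lemma 2, which applies equally to unfinished branches.

If $(G,e,S)$ has $i$-approximations for all $i$, then either one of them is a trace of the required kind, or König's lemma gives an infinite trace with letters in $S$. In both cases $\mathrm{Def}(G,e,S)$ is true.

For $\mathrm{Via}$, let $s$ be the limit of a convergent subsequence of the trees in Claim 2. It matches $d$. Since $i$ labels depend on only $i$ levels of the tree, each $(m(s),e,\emptyset)$ with $(m,e)\in T$ has approximations of every order. Hence $s$ has sort $(d,T)$. ∎

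### A.2 Firm Cut

**Proof of Lemma 9.** We prove the statement for goal stacks, by induction on the length of the terminating computation. Treat $x$ as a marker for the places where $u$ is to be replaced.

Suppose that the first goal is not a matcher call on $x$. Then both computations take the same step. A matcher applied to any other term looks only at its root, and groundness is unaffected by the replacement.

In the conservative semantics, a condition has the same result in both computations by the induction hypothesis. Its answer does not contain $x$, since answers are built from matcher heads. In the $\mathcal T$-semantics, the same entry is consulted, because $\mathrm{cl}(u)=\mathrm{cl}(u')$ and $\mathrm{cl}$ is computed bottom-up.

Now suppose that the stack is $m(x),\Gamma$. The answers of $m(u)$ and $m(u')$ bind nothing in $\Gamma$, so $\Gamma$ behaves in the same way after each of them. There are three cases.

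- The call $m(u)$ has no answer. Since the computation terminates, its behaviour is $false$ or $abort$. These are maximal in $\sqsubseteq$, so $m(u')$ has the same behaviour.
- The call $m(u)$ has an answer, and $\Gamma[x:=u]$ has a result other than $fail$. Then $m(u')$ has an answer, and the induction hypothesis applies to $\Gamma$.
- The call $m(u)$ has an answer, and $\Gamma[x:=u]$ fails. The result is then that of $m(u)\ \&\ false$, so $m(u)$ has behaviour $true$ or $true\vee abort$. These too are maximal, so $m(u')$ has the same behaviour. By the induction hypothesis, $\Gamma[x:=u']$ fails.

In each case the two results agree. ∎

**Proof of hardness in Theorem 3.** We adapt the usual argument for Datalog (see Dantsin et al. 2001). Every language in EXPTIME is accepted by an alternating Turing machine using polynomial space (Chandra et al. 1981). By adding a clock, we may assume that all its computation paths are finite.

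Represent a configuration by a tuple of constants, one for each tape cell, the scanned cell also carrying the state. For each such constant $c$, take a matcher $is_c(c)\leftarrow true$.

Define a plain predicate $acc(x_1,\dots,x_l)$ by a disjunction over head positions $i$ and state-symbol pairs $c$. Each disjunct begins with $is_c(x_i)$. For a halting state it continues with $true$ or $false$, according to acceptance. Otherwise it continues with the disjunction (for an existential state) or conjunction (for a universal state) of one goal for each possible move.

The goal for a move is a disjunction over the possible contents $b$ of the neighbouring cell. It checks that cell with $is_b$, and calls $acc$ with the two affected arguments replaced by the appropriate constants.

This program is shallow, has polynomial size, and contains no cut or negation. On the initial configuration, all calls are ground and the search tree is finite. The resulting goal $A$ succeeds if the machine accepts, and fails otherwise. So success is EXPTIME-hard, and so is failure, since EXPTIME is closed under complement.

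Finally, $A\ \&\ loop$ diverges, and $A\ \&\ \exists x\,\neg is_c(x)$ flounders, exactly when the machine accepts. ∎
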